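# Multiple Stopping with Scalar Prices: Duality and a Quasi-Polynomial Algorithm for Any Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Many planning tasks consist of spending a limited stock while a high-dimensional random process unfolds. The basic example is multiple stopping, in which an agent may collect $k$ out of $T$ arbitrarily correlated rewards and knows their law only through a simulator. Existing guarantees are exponential in at least one of the horizon, the budget $k$, the dimension, and a power of the inverse accuracy. In this paper, we show that no such exponential dependence is necessary. For every $k$, we compute a policy that loses at most $\varepsilon$ per unit of budget in expected time $T(1/\varepsilon)^{O(\log(1/\varepsilon))}$, on any state space. We use scalar prices for hard budgets, as the one-dimensional dual of optimal transport trust regions does for average ones. The best response to a trial price brackets the true price. Chaining these brackets gives a scalar stopping game whose solution halves the price error at all stock levels at once. We approximate this game with a recursive sampling scheme of polynomial cost. The method also gives quasi-polynomial algorithms for concave control of a single resource, including capacitated inventory control with correlated demands.

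## 1 Introduction

Planning with a simulator is a basic task of reinforcement learning. Many of its applications concern a single stock: exercising a swing option [9], selling seats on a flight [10], operating a storage device [17], or replenishing a warehouse [13]. Their common core is *multiple stopping*. An agent observes rewards $Z_1,\dots,Z_T\in[0,1]$ in sequence and may collect at most $k$ of them, each at the moment it appears. The rewards are driven by an arbitrary process, possibly high-dimensional and path-dependent, which the agent can simulate forward from any state it has seen.

The difficulty is that each decision depends on a conditional expectation of later decisions, so direct simulation is nested $T$ levels deep. For $k=1$, Chen and Goldberg [2] reached accuracy $\varepsilon$ at cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ and asked for faster algorithms. The classical reduction to $k$ single stopping problems nests such a scheme $k$ times, which puts $k$ in the exponent however fast the scheme is. Recursive gradient methods [3] avoid this, but they reach error $\varepsilon T$ at a cost exponential in a power of $1/\varepsilon$. This leaves the following question open:

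> *Can multiple stopping be solved from a simulator without an exponential dependence on the budget, the horizon, the dimension, or the accuracy?*

We answer it affirmatively. Our use of prices parallels the treatment of optimal transport trust regions by Terpin et al. [1]. They replace a budget on the average transport cost by one scalar price, so that the policy becomes a pointwise best response and only the price has to be computed. Multiple stopping also imposes a transport budget, on the number of deviations from the policy that always waits. This budget must hold on every trajectory, and the price therefore depends on the state and the remaining stock. We show that such a price can still be found by a form of bisection.

**Contributions.** We make three contributions.

1. We prove that the best response to any trial price brackets the true price. It follows that one scalar stopping game halves the error of a price estimate, regardless of the size of the stock.
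2. We give a sampling scheme that solves this game accurately enough with polynomially many calls to the previous estimate. This yields a quasi-polynomial algorithm for concave control of one resource under arbitrary exogenous dynamics.
3. We solve multiple stopping to error $\varepsilon k$ in time $T(1/\varepsilon)^{O(\log(1/\varepsilon))}$, and hence to error $\varepsilon$ in time $T(k/\varepsilon)^{O(\log(k/\varepsilon))}$.

Our bounds are quasi-polynomial in the accuracy. We do not determine whether a fully polynomial scheme exists for unbounded $k$.

## 2 Related Works

We discuss here the guarantees that are independent of the state space, and defer other connections to Appendix A. Sparse sampling [4] applies to every Markov decision process and is exponential in the horizon, which is unavoidable at that level of generality. Multilevel estimators for stopping [5] attain the rate $\varepsilon^{-2}$ under a regularity condition, with a constant at least exponential in $T$. Multilevel fixed-point methods [6] are polynomial in $1/\varepsilon$, but their exponent diverges as the discount factor tends to one.

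The closest works are [2] and [3]. The expansion in [2] treats one stopping right and uses order $1/\varepsilon$ nested levels. Recursive estimators whose cost is exponential in the number of terms also appear in the recent work [7]. Cetin et al. [3] study online packing under general correlations, which includes multiple stopping. Their cost per decision is that of simulating a number of paths independent of $T$. However, they nest one level of simulation per gradient step, so this number is exponential in a power of $1/\varepsilon$. Their model allows several resources, whereas ours allows one. For multiple stopping, we reduce the dependence on $1/\varepsilon$ to quasi-polynomial and the error from $\varepsilon T$ to $\varepsilon k$.

## 3 Preliminaries

This section fixes the model and the notation.

**Notation.** We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. For a function $g$ on an interval of integers, $\Delta g(y)=g(y)-g(y-1)$, and $g$ is *concave* if $\Delta g$ is non-increasing. A number lies *between* two others if it belongs to the closed interval they span. For a Markov kernel $K$, we let $Kg(\xi)=\int g(\xi')K(\mathrm d\xi'\mid\xi)$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

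**Exogenous process.** The state space is a standard Borel space with disjoint layers $\mathcal S_1,\dots,\mathcal S_T$ and $\mathcal S_{T+1}=\{\partial\}$. A kernel $P$ leads from each layer to the next, starting from a given state $s_1$. A state may record the whole history, so the Markov property is no restriction. Given any state seen so far, the *simulator* returns an independent draw from $P(\cdot\mid s)$.

**Single-resource control.** The agent holds a stock $x\in\mathbb Z$. At state $s$, it sells $u\in\mathcal U(s)$ units, where negative values are purchases. It receives $r_s(u)+f_s(x-u)$ and keeps the stock $x-u$. The set $\mathcal U(s)$ is a non-empty interval of integers with $\max\mathcal U(s)-\min\mathcal U(s)\le U$. All data are Borel, and we assume that the integrals below are finite. The optimal value satisfies $V(\partial,\cdot)=0$ and

$$
W(s,y)=f_s(y)+\int V(s',y)\,P(\mathrm ds'\mid s),\qquad V(s,x)=\max_{u\in\mathcal U(s)}\{r_s(u)+W(s,x-u)\}. \tag{1}
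$$

The *prices* before and after the decision are

$$
p(s,x)=V(s,x)-V(s,x-1),\qquad q(s,y)=W(s,y)-W(s,y-1).
$$

By (1), $q(s,y)=\Delta f_s(y)+\int p(s',y)P(\mathrm ds'\mid s)$.

**Multiple stopping.** Let $Z_t=z(s_t)\in[0,1]$, and let $\mathrm{OPT}_k$ be the largest expected reward of a non-anticipating policy that collects at most $k$ rewards. This is the case $\mathcal U(s)=\{0,1\}$ and $r_s(u)=z(s)u$, with $f_s(y)=\min\{y,0\}$ on $\mathcal S_T$ and $f_s=0$ elsewhere. Indeed, cancelling a sale beyond the $k$-th forgoes at most $1$ and saves a penalty of $1$. Every policy can thus be made feasible at no loss, and $V(s_1,k)=\mathrm{OPT}_k$. The same holds for *bulk requests*, where $\mathcal U(s)=\{0,\dots,b\}$.

**Computational model.** We charge unit time for a simulator call, a uniform random number, and an arithmetic operation. We do the same for evaluating $r_s$, $f_s$, the endpoints of $\mathcal U(s)$, and the best response (2) below. In multiple stopping, the best response is a single comparison.

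## 4 Scalar Prices for Hard Budgets

In this section, we show that a trial price reveals on which side the true price lies. We then use this information to halve the error of a price estimate, and state the resulting guarantees.

### 4.1 From average budgets to hard budgets

Suppose first that the budget of multiple stopping is imposed only in expectation. The problem then has the form of the trust region problem in [1], with the binary transport cost and the policy that always waits. Its dual is

$$
\min_{\lambda\ge0}\Big\{\lambda k+\mathbb E\sum_{t=1}^T\max_{u\in\{0,1\}}(Z_t-\lambda)u\Big\}.
$$

At a trial price $\lambda$, each decision is a pointwise maximization. The budget left over is a subgradient of the dual objective, so its sign locates the optimal price.

With a hard budget, no constant price need be adequate (Example 1). We keep the pointwise best response

$$
u_s(\lambda)\in\operatorname*{arg\,max}_{u\in\mathcal U(s)}\{r_s(u)-\lambda u\}, \tag{2}
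$$

with ties broken toward the smallest maximizer, and we let $\lambda$ depend on the state and the stock.

### 4.2 Dual view of a single decision

We work under two assumptions.

**Assumption 1.** For every $s$, the functions $r_s$ and $f_s$ are concave.

**Assumption 2.** The rewards are scaled so that $|\Delta r_s|\le1$ and $|q|\le1$.

The next result replaces the subgradient test of Section 4.1.

**Proposition 1 (Bracketing).** *Under Assumption 1, $V(s,\cdot)$ and $W(s,\cdot)$ are concave. Moreover, for all $s\ne\partial$, $x\in\mathbb Z$, and $\lambda\in\mathbb R$,*

$$
p(s,x)\ \text{ lies between }\ \lambda\ \text{ and }\ q\big(s,x-u_s(\lambda)\big).
$$

Intuitively, a trial price that is too low sells too much, and the remaining stock becomes more valuable at the margin than the true price. The proofs of all results are in Appendix B.

Taking $\lambda=0$ gives $|p(s,\cdot)|\le\sup_y|q(s,y)|$. Hence $|p|\le1$ under Assumption 2. By backward induction, multiple stopping satisfies Assumption 2, also with bulk requests. So does any concave instance with $|\Delta r_s|,|\Delta f_s|\le1$, once its rewards are divided by $T$.

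### 4.3 Price improvement

A *price procedure* is a randomized procedure $\mathcal A(s,x)$ with values in $[-1,1]$ and $\mathcal A(\partial,x)=0$. It is a *$\rho$-oracle* if its output is always within $\rho$ of $p(s,x)$.

Every price procedure defines a Markov kernel $K$ on triples $\xi=(s,x,\lambda)$. For $s\neq\partial$, set $y=x-u_s(\lambda)$, draw $s'\sim P(\cdot\mid s)$ and $\lambda'\sim\mathcal A(s',y)$, and move to $\xi'=(s',y,\lambda')$. Triples with $s=\partial$ are *terminal* and have $\lambda=0$. Define the error and the drift by

$$
D(\xi)=p(s,x)-\lambda,\qquad a(\xi)=\Delta f_s(y)+\mathbb E[\lambda'\mid\xi]-\lambda .
$$

The error is unknown, whereas the drift can be estimated by sampling. Since $q(s,y)-\lambda=a(\xi)+KD(\xi)$, Proposition 1 reads

$$
D(\xi)\ \text{ lies between }\ 0\ \text{ and }\ a(\xi)+KD(\xi). \tag{3}
$$

For a $\rho$-oracle, we restrict the chain to triples with $|D(\xi)|\le\rho$. Now consider the recursion

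$$
w=\max\big\{-\rho/2,\ \min\{\rho/2,\ a+Kw\}\big\}, \tag{G}
$$

with $w=0$ at terminal triples. It describes a zero-sum stopping game with running payoff $a$ and stopping payoffs $\pm\rho/2$. Its solution meets the conditions of the next result with $\beta=\gamma=0$.

**Proposition 2 (Price improvement).** *Let Assumption 1 hold, let $\mathcal A$ be a $\rho$-oracle, and let $\beta,\gamma\ge0$. Suppose that $|w|\le\rho/2$ and that, at non-terminal triples,*

$$
\begin{aligned}
w<\rho/2-\beta\quad&\Longrightarrow\quad a+Kw-w\le\gamma,\\
w>-\rho/2+\beta\quad&\Longrightarrow\quad a+Kw-w\ge-\gamma .
\end{aligned} \tag{4}
$$

*Then $|D-w|\le\rho/2+\beta+T\gamma$ at every triple.*

Thus, adding the value of (G) to the trial price halves the error. The stock enters (G) only as a coordinate of an uncontrolled chain. This is why the number of improvement steps does not depend on the budget.

### 4.4 Computational guarantees

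Iterating Proposition 2 with the scheme of Section 5 gives the following results. Throughout, $\varepsilon\in(0,1/2]$.

**Theorem 1 (Price computation).** *Under Assumptions 1 and 2, there is an algorithm that, given $(s,x)$, returns a number within $\varepsilon$ of $p(s,x)$ with probability at least $3/4$, in expected time at most*

$$
(2T/\varepsilon)^{C\log(1/\varepsilon)} .
$$

*The same holds for $q$.*

**Corollary 1 (Near-optimal policy).** *Under Assumptions 1 and 2, there is an online policy whose expected reward from $(s_1,x)$ is at least $V(s_1,x)-\varepsilon TU$. Its expected total running time is at most $(2T/\varepsilon)^{C\log(1/\varepsilon)}$.*

For multiple stopping, the horizon can first be compressed to a polynomial in $1/\varepsilon$. This gives our main result.

**Theorem 2 (Multiple stopping).** *For every exogenous process and every $k\le T$, there is an online policy, using only the simulator, that collects at most $k$ rewards on every trajectory and earns at least $\mathrm{OPT}_k-\varepsilon k$ in expectation. Its expected total running time is at most*

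$$
T\,(1/\varepsilon)^{C\log(1/\varepsilon)} .
$$

*Within the same time bound, $\mathrm{OPT}_k$ can be estimated to within $\varepsilon k$ with probability at least $3/4$.*

**Remark 1.** Replacing $\varepsilon$ by $\varepsilon/k$ gives total error $\varepsilon$ in time $T(k/\varepsilon)^{O(\log(k/\varepsilon))}$. For $k=T/2$ and constant total error, this is $T^{O(\log T)}$, whereas the guarantees in Section 2 are exponential in a power of $T$. The linear factor $T$ is necessary, since it takes $T-1$ simulator calls to see a reward in the last layer.

**Remark 2.** From [1] we take the idea of a scalar multiplier with a pointwise response, as in (2). There, the advantage function is given and one scalar problem determines the update. Here, the price at each state depends on the prices at all later states, and Proposition 2 is needed to resolve this dependence.

## 5 Simulation-Based Price Improvement Algorithm

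Evaluating (G) by backward recursion would again nest $T$ expectations. Instead, we widen the interval $[-\rho/2,\rho/2]$ gradually from a point, in $R=O(\log T)$ rounds. The drift at a triple is represented by a signed integer counter. In each round, a non-zero counter looks ahead to the next non-zero counter, and moves one step toward zero if their signs differ.

**Algorithm 1: Improve$(\mathcal A,\rho)$ at $(s,x)$, for $s\ne\partial$.**

1. Set $R=\lceil256\log(2T)\rceil$, $\eta=\rho/R$, and $M=\lceil4/\eta^2\rceil$.
2. Draw $\lambda\sim\mathcal A(s,x)$ and set $\xi=(s,x,\lambda)$.
3. For $i=1,\dots,512$, draw $j_i$ uniformly from $\{0,\dots,R-1\}$ and call $\mathrm{Sign}(j_i,\xi)$. Let $\bar\sigma$ be the mean of the results.
4. Return the projection of $\lambda+\rho\bar\sigma/2$ onto $[-1,1]$.

Every call, including every recursive call below, uses fresh randomness.

**Algorithm 1 - step 3 (signs).** The procedure $\mathrm{Sign}(j,\xi)$ simulates the chain $K$ from $\xi$. It calls $\mathrm{Count}(j,\cdot)$ at each triple it visits, beginning with $\xi$, and returns the sign of the first non-zero result.

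**Algorithm 1 - step 3 (counters).** The procedure $\mathrm{Count}(j,\xi)$ has three cases.

1. *Terminal $\xi$.* Return $1$. This ensures that $\mathrm{Sign}$ halts.
2. *Non-terminal $\xi$ and $j=0$.* Draw $M$ successors from $K(\cdot\mid\xi)$, and let $\bar a$ be the mean of $\Delta f_s(y)+\lambda'-\lambda$ over them. Return $\lfloor\bar a/\eta+\upsilon\rfloor$, where $\upsilon$ is uniform on $[0,1)$.
3. *Non-terminal $\xi$ and $j\ge1$.* Let $n=\mathrm{Count}(j-1,\xi)$. If $n=0$, return $0$. Otherwise, draw $\xi'\sim K(\cdot\mid\xi)$, let $\sigma=\mathrm{Sign}(j-1,\xi')$, and return $n+(\sigma-\operatorname{sgn}n)/2$.

**Algorithm 1 - step 4.** Let $m_j(\xi)=\mathbb E[\mathrm{Sign}(j,\xi)]$. Given $\xi$, the correction $\rho\bar\sigma/2$ is an unbiased estimate of

$$
w(\xi)=\frac\eta2\sum_{j=0}^{R-1}m_j(\xi). \tag{5}
$$

We show that this function satisfies (4). We also show that each round at most doubles the expected work along a path, so the $R$ rounds cost a polynomial factor in $T$. The algorithm of Theorem 1 starts from $\mathcal A\equiv0$ and applies Algorithm 1 repeatedly, taking medians between applications.

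## 6 Examples and Insights

We give two examples that explain the construction, and one further application.

**Example 1 (An average budget is not enough).** The first $k$ rewards equal $1/3$. The next $4k$ rewards all equal $1$ with probability $1/4$, and all equal $0$ otherwise. With an average budget, the agent accepts every reward equal to $1$ and earns $k$. With a hard budget, a saved unit is worth $1/4$, so $\mathrm{OPT}_k=k/3$. The relative gap does not vanish as $k$ grows.

**Example 2 (The correction must be clipped).** Let $T=k=1$ and $Z_1=1/2$, so that $p(s_1,1)=1/2$. The natural update $\lambda\leftarrow q(s_1,1-u_{s_1}(\lambda))$ cycles. At $\lambda=0$ the unit is sold and the update returns $1$. At $\lambda=1$ it is kept and the update returns $0$. Clipping the correction at half the current error bound, as in (G), makes the iteration converge like bisection.

**Example 3 (Capacitated inventory control).** In each period, a firm orders at most $U\ge1$ units and then meets an integer demand, with unmet demand backlogged. Unit ordering, holding, and backlog costs lie in $[0,1]$. Demands have finite means, and demands, capacities, and costs may be arbitrarily correlated over time. Split each period into an ordering step and a demand step whose only action is to sell the realized demand. Assumption 1 holds, and Assumption 2 holds after division by $2T$. Corollary 1 gives a policy with expected cost within an additive $\varepsilon$ of the optimum, in time $(2TU/\varepsilon)^{O(\log(2TU/\varepsilon))}$.

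## 7 Conclusion and Future Work

We studied planning with one resource when the environment is accessible only through a simulator. The best response to a scalar price brackets the true price, and a single stopping game turns these brackets into a uniform contraction. As a result, multiple stopping can be solved, for any budget, in time linear in the horizon and quasi-polynomial in the inverse accuracy. The constants in the exponent are large, so the result concerns complexity and is not yet a practical method.

Two questions remain. First, is a fully polynomial scheme possible for unbounded $k$? It would suffice to make each improvement step multiply the cost by a constant. Second, can the method handle several resources? Proposition 1 relies on the order of the real line and has no evident analogue for a vector of prices.

## References

[1] A. Terpin, N. Lanzetti, B. Yardim, F. Dörfler, and G. Ramponi. Trust region policy optimization with optimal transport discrepancies: Duality and algorithm for continuous actions. *NeurIPS*, 2022.

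[2] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. Later titled *Polynomial time algorithm for optimal stopping with fixed accuracy*.

[3] S. Cetin, Y. Chen, D. A. Goldberg, and Y. Zhang. Online stochastic packing with general correlations. Preprint, 2025.

[4] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[5] Z. Zhou, G. Wang, J. H. Blanchet, and P. W. Glynn. Unbiased optimal stopping via the MUSE. arXiv:2106.02263.

[6] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[7] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

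[8] N. Meinshausen and B. M. Hambly. Monte Carlo methods for the valuation of multiple-exercise options. *Mathematical Finance*, 2004.

[9] R. Carmona and N. Touzi. Optimal multiple stopping and valuation of swing options. *Mathematical Finance*, 2008.

[10] K. Talluri and G. van Ryzin. An analysis of bid-price controls for network revenue management. *Management Science*, 1998.

[11] M. Akan and B. Ata. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Mathematics of Operations Research*, 2009.

[12] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 2009.

[13] R. Levi, R. O. Roundy, D. B. Shmoys, and V. A. Truong. Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, 2008.

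[14] I. Karatzas and H. Wang. Connections between bounded-variation control and Dynkin games. In *Optimal Control and Partial Differential Equations*, 2001.

[15] G. Steidl, J. Weickert, T. Brox, P. Mrázek, and M. Welk. On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM Journal on Numerical Analysis*, 2004.

[16] F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies*, 2001.

[17] J. Nascimento and W. B. Powell. An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls. *IEEE Transactions on Automatic Control*, 2013.

## A Further Related Work

**Marginal values.** Controlling a stock through its marginal value is classical. Such values appear as bid prices in revenue management [10, 11], in dual bounds for multiple-exercise options [8], and in slope-learning algorithms for storage [17]. The concavity in Proposition 1 is standard, and the bracket follows from an elementary exchange argument.

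**Structured models.** Regression methods [8, 16] depend on a suitable family of basis functions. Fully polynomial schemes exist for inventory control with independent demands [12]. For correlated demands and capacities, [13] gives a factor-two approximation. That guarantee is multiplicative, whereas Example 3 gives an arbitrarily small additive error.

**Stopping games and total variation.** In singular control, where the rate of control is unconstrained, the marginal value is exactly the value of a stopping game [14]. The limit of one sale per step prevents this direct identification, and our game describes only a correction to an approximate price. The gradual widening in Section 5 is inspired by the one-dimensional equivalence between total variation regularization and total variation flow [15].

## B Proofs

### B.1 Proof of Proposition 1

We prove concavity by backward induction. If $V(s',\cdot)$ is concave on the next layer, then so is $W(s,\cdot)$. Let $u_1$ and $u_2$ be optimal at stocks $x-1$ and $x+1$. At stock $x$, consider the actions $\lfloor(u_1+u_2)/2\rfloor$ and $\lceil(u_1+u_2)/2\rceil$. They have the same sum as $u_1,u_2$ and differ by at most one. Likewise, the two remaining stocks have the same sum as $x-1-u_1$ and $x+1-u_2$ and differ by at most one. Concavity of $r_s$ and $W(s,\cdot)$ gives $2V(s,x)\ge V(s,x-1)+V(s,x+1)$.

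Now let $u=u_s(\lambda)$. By (2) and concavity, $\Delta r_s(v)\le\lambda$ for $v>u$ and $\Delta r_s(v)\ge\lambda$ for $v\le u$, wherever these increments are defined.

For the upper bound, let $v$ be optimal at stock $x$.

- If $v>u$, playing $v-1$ at stock $x-1$ shows that $p(s,x)\le\Delta r_s(v)\le\lambda$.
- If $v\le u$, playing $v$ at stock $x-1$ shows that $p(s,x)\le q(s,x-v)\le q(s,x-u)$.

For the lower bound, let $v$ be optimal at stock $x-1$.

- If $v<u$, playing $v+1$ at stock $x$ shows that $p(s,x)\ge\Delta r_s(v+1)\ge\lambda$.
- If $v\ge u$, playing $v$ at stock $x$ shows that $p(s,x)\ge q(s,x-v)\ge q(s,x-u)$.

Hence $\min\{\lambda,q(s,x-u)\}\le p(s,x)\le\max\{\lambda,q(s,x-u)\}$. ∎

### B.2 Proof of Proposition 2

We show by backward induction that $D-w\le\rho/2+\beta+(T+1-t)\gamma$ on layer $t$. At terminal triples $D=0$, so $D-w\le\rho/2$. At any other triple, one of three cases holds.

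- If $D\le0$, then $D-w\le\rho/2$.
- If $w\ge\rho/2-\beta$, then $D\le\rho$ gives $D-w\le\rho/2+\beta$.
- If $D>0$ and $w<\rho/2-\beta$, then (3) gives $D\le a+KD$. By (4),
$$
D-w\le(a+Kw-w)+K(D-w)\le\gamma+K(D-w),
$$
and the induction hypothesis applies.

Conditions (3) and (4) are invariant under $(D,a,w)\mapsto(-D,-a,-w)$. The same bound therefore holds for $w-D$. ∎

### B.3 Proof of Theorem 1

We first analyze the accuracy of the counters, and then their cost.

**Lemma 1 (Accuracy).** *If $\mathcal A$ is a $\rho$-oracle, the function $w$ in (5) satisfies $|w|\le\rho/2$ and (4), with $\beta=\rho/8$ and $\gamma=\rho/(16T)$.*

*Proof.* The bound on $|w|$ follows from $|m_j|\le1$ and $\eta R=\rho$.

Fix a non-terminal $\xi$. Let $N_0$ be the result of $\mathrm{Count}(0,\xi)$. Randomized rounding is unbiased, so $\eta\,\mathbb EN_0=a$. For $0\le j<R$, let $\sigma_j$ be the result of drawing $\xi'\sim K(\cdot\mid\xi)$ and calling $\mathrm{Sign}(j,\xi')$. We take all these variables to be independent, and we note that $\mathbb E\sigma_j=Km_j$. Define

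$$
N_{j+1}=N_j+\tfrac12\mathbf 1\{N_j\ne0\}(\sigma_j-\operatorname{sgn}N_j).
$$

Then $N_j$ has the law of $\mathrm{Count}(j,\xi)$ and is independent of $\sigma_j$. By the definition of $\mathrm{Sign}$, with $\operatorname{sgn}0=0$,

$$
m_j=\mathbb E[\operatorname{sgn}N_j]+\mathbb P(N_j=0)\,Km_j .
$$

It follows that

$$
\mathbb E[N_{j+1}-N_j]=\tfrac12\big(\mathbb P(N_j\ne0)Km_j-\mathbb E[\operatorname{sgn}N_j]\big)=\tfrac12(Km_j-m_j).
$$

Summing over $j$ gives

$$
\eta\,\mathbb EN_R=a+Kw-w. \tag{6}
$$

Next, let $G=N_0-\sum_{j<R}(1-\sigma_j)/2$. Its mean satisfies $\eta\,\mathbb EG=a+Kw-\rho/2$, so (6) gives $\rho/2-w=\eta\,\mathbb E[N_R-G]$.

If $N_0\le0$, then $N_R\le0$. If $N_0>0$, the counter drops by one for each $\sigma_j=-1$ until it reaches zero, so $N_R=G_+$. In both cases $N_R\le G_+$. Therefore

$$
a+Kw-w\le\eta\,\mathbb E[G_+],\qquad \rho/2-w\le\eta\,\mathbb E[G_-]. \tag{7}
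$$

We now show that the two right-hand sides cannot both be large. Recall Hoeffding's lemma: a centered variable $X$ with values in an interval of length $l$ satisfies $\mathbb Ee^{hX}\le e^{h^2l^2/8}$ for all real $h$. The variable $G-\mathbb EG$ is the sum of the following terms:

- $M$ independent centered terms of range at most $2/(M\eta)$;
- a rounding error of range at most $1$, which is centered given the preceding terms;
- $R$ further independent centered terms of range at most $1$.

The squared ranges sum to at most $4/(M\eta^2)+1+R\le2R$. Hence

$$
\mathbb Ee^{h(G-\mathbb EG)}\le e^{h^2R/4},\qquad\operatorname{Var}G\le R/2 .
$$

Suppose that $w<\rho/2-\rho/8$. By (7), $\mathbb E[G_-]>R/8$. Since $R\ge64$,

$$
\mathbb E[(G-\mathbb EG)_-]=\tfrac12\mathbb E|G-\mathbb EG|\le\sqrt{R/8}\le R/16 .
$$

Together with $G_-\le(\mathbb EG)_-+(G-\mathbb EG)_-$, this forces $\mathbb EG<-R/16$. Using $z_+\le8e^{z/8}$ and $h=1/8$, we obtain

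$$
\mathbb E[G_+]\le8e^{-R/128+R/256}=8e^{-R/256}\le4/T .
$$

By (7), $a+Kw-w\le4\rho/(RT)\le\rho/(16T)$. This is the first implication in (4). The second follows from the same argument with $N_j$, $\sigma_j$, $m_j$, $a$, and $w$ replaced by their negatives. ∎

**Lemma 2 (Cost).** *For any price procedure $\mathcal A$ and any $j\le R$, a call to $\mathrm{Sign}(j,\xi)$ makes at most $2^j(T+1)(M+1)$ draws from $K$ in expectation. Its expected number of other operations is $O(2^jT(M+R))$.*

*Proof.* Call an execution of the first or second case of $\mathrm{Count}$ a *base call*. Let $c_j(\xi)$ and $d_j(\xi)$ be the expected numbers of base calls in $\mathrm{Count}(j,\xi)$ and $\mathrm{Sign}(j,\xi)$. Let $\pi_j(\xi)$ be the probability that $\mathrm{Count}(j,\xi)\ne0$. Then $c_0=1$ everywhere and $c_j=1$ at terminal triples. At non-terminal triples,

$$
c_{j+1}=c_j+\pi_j\,Kd_j .
$$

Let $\Gamma_j(\xi)=\mathbb E\sum_tc_j(\xi_t)$, where $(\xi_t)$ is the chain from $\xi$ up to and including its terminal triple.

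Run an independent copy of $\mathrm{Count}(j,\xi_t)$ at every point of one such path. The expected total number of base calls is $\Gamma_j(\xi)$. To each non-terminal $t$ with a non-zero result, assign the segment from $t+1$ through the next non-zero result. Given the path and the results up to $t$, this segment contains $Kd_j(\xi_t)$ base calls in expectation. The segments are disjoint, so

$$
\mathbb E\sum_{t\text{ non-terminal}}\pi_j(\xi_t)\,Kd_j(\xi_t)\le\Gamma_j(\xi).
$$

Thus $\Gamma_{j+1}\le2\Gamma_j$. Since $\Gamma_0\le T+1$, we get $d_j\le\Gamma_j\le2^j(T+1)$.

Finally, each visit of $\mathrm{Sign}$ to a triple, at any depth of the recursion, leads to exactly one base call at that triple. We charge to this base call the draw that produced the triple, its own $M$ draws, and the at most $R$ updates of its counter. This accounts for all the work. ∎

*Proof of Theorem 1.* Call a price procedure a *$\rho$-estimator* if, at every input, its output is within $\rho$ of $p$ with probability at least $3/4$. The procedure $\mathcal A\equiv0$ is a $1$-estimator. We claim that a $\rho$-estimator with $\rho\le1$ and expected time at most $\Theta\ge1$ on every input yields a $(3\rho/4)$-estimator with expected time at most $(2T/\rho)^C\Theta$.

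By Lemma 2, Algorithm 1 calls its price procedure at most

$$
Q=1+512\cdot2^R(T+1)(M+1)\le(2T/\rho)^C
$$

times in expectation, whichever procedure it is given. Let $\mathcal A$ be the median of $O(\log Q)$ independent runs of the $\rho$-estimator. By Hoeffding's inequality, we can ensure that its error exceeds $\rho$ with probability at most $1/(8Q)$. The new estimator is $\mathrm{Improve}(\mathcal A,\rho)$, set to $0$ at $\partial$. Lemma 2 gives the claimed running time.

For the analysis, let $\mathcal A^\circ$ project the output of $\mathcal A$ onto $[p-\rho,p+\rho]$. Since $|p|\le1$, this is a $\rho$-oracle. Consider $\mathrm{Improve}(\mathcal A^\circ,\rho)$. Lemma 1 and Proposition 2 give

$$
|p(s,x)-\lambda-w(\xi)|\le\frac\rho2+\frac\rho8+\frac\rho{16}=\frac{11\rho}{16}.
$$

Given $\xi$, the correction $\rho\bar\sigma/2$ has mean $w(\xi)$ and variance at most $\rho^2/2048$. By Chebyshev's inequality, it is within $\rho/16$ of $w(\xi)$ with probability at least $7/8$. The final projection does not increase the error. Hence the output is within $3\rho/4$ of $p(s,x)$ with probability at least $7/8$.

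Now run Algorithm 1 with $\mathcal A$ and with $\mathcal A^\circ$ on the same randomness. The two runs coincide unless the projection defining $\mathcal A^\circ$ changes the result of some call in the second run. Given the past, each call has probability at most $1/(8Q)$ of being changed, and there are at most $Q$ calls in expectation. The runs therefore differ with probability at most $1/8$. This proves the claim.

We apply the claim $\lceil\log_{4/3}(1/\varepsilon)\rceil$ times. Every application has $\rho>\varepsilon$, which gives the stated time bound. Finally, $q(s,y)$ is the price $p(s,y)$ of the problem that starts at $s$ with $0$ as the only initial action. The result thus holds for $q$ as well. ∎

### B.4 Proof of Corollary 1

Fix $(s,x)$ and let $\delta=\varepsilon/6$. The objective $\phi(u)=r_s(u)+W(s,x-u)$ in (1) has increments

$$
\Delta\phi(u)=\Delta r_s(u)-q(s,x-u+1).
$$

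They are non-increasing and bounded by $2$ in absolute value.

Start from $\underline u=\min\mathcal U(s)$ and $\overline u=\max\mathcal U(s)+1$. While more than $\delta U$ integers lie strictly between $\underline u$ and $\overline u$, estimate $\Delta\phi$ at a median of those integers. Move $\underline u$ to that point if the estimate is non-negative, and move $\overline u$ to it otherwise. When the loop ends, play $\underline u$.

The loop uses $O(\log(1/\varepsilon))$ estimates. By Theorem 1 and median amplification, we can make all of them $\delta$-accurate with probability at least $1-\varepsilon/4$. On this event, $\Delta\phi(u)\ge-\delta$ for $u\le\underline u$ and $\Delta\phi(u)\le\delta$ for $u\ge\overline u$, wherever the increments are defined. At most $\delta U$ other increments remain. Hence

$$
\max_u\phi(u)-\phi(\underline u)\le\delta U+2\delta U=\varepsilon U/2 .
$$

Outside this event, the difference is at most $2U$. Its expectation is therefore at most $\varepsilon U$.

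By telescoping (1), the gap between $V(s_1,x)$ and the expected reward of the policy is the expected sum of these differences over the $T$ steps. It is at most $\varepsilon TU$. The extra factors in the running time are absorbed into $C$. ∎

### B.5 Proof of Theorem 2

Let $L=\lceil6/\varepsilon\rceil$ and $b=\lceil k/L^2\rceil$. Then

$$
L(b-1)\le k/L,\qquad L^2b\ge k,\qquad b\le k .
$$

We reduce the problem to one with $L^7$ bulk requests, in four steps.

**Step 1: rounding.** Round each reward down to a multiple of $1/L$. This lowers the optimum by at most $k/L$. A time with rounded reward $\ell/L$, where $\ell\in\{1,\dots,L\}$, is a *request of type $\ell$*.

**Step 2: blocks.** Group the requests of each type into consecutive blocks of $b$, and call the first request of a block its *head*. In the *block problem*, the agent may sell up to $b$ units at price $\ell/L$ at each head of type $\ell$, and at most $k$ units overall.

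A policy for the rounded problem can be imitated in the block problem by moving each sale to the first head of its type at or after it. Each head receives at most $b$ sales, and at most $b-1$ sales per type are lost. The optimum thus falls by at most $k/L$.

Conversely, a sale of $u$ units at a head can be carried out online by accepting the first $u$ requests of its block. Only the last block of each type can be incomplete, so this also loses at most $L(b-1)\le k/L$.

**Step 3: thinning.** Call a head *late* if fewer than $L^2$ further heads of its type follow it. Each path has at most $L^2$ late heads per type.

At each head, simulate $L^3$ independent continuations. Stop each one at the horizon, or once $L^2$ further heads of that type have appeared. *Keep* the head if it is late in at least one continuation, and *drop* it otherwise.

Let $\theta_t$ be the conditional probability that a head at time $t$ is late. This head is kept with probability $\kappa_t=1-(1-\theta_t)^{L^3}$, and the test is conditionally independent of the actual future. The identity $\kappa_t=\theta_t\sum_{i=0}^{L^3-1}(1-\theta_t)^i$ gives

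$$
L^3\theta_t(1-\kappa_t)\le\kappa_t\le L^3\theta_t. \tag{8}
$$

We claim that allowing sales only at kept heads costs at most $k/L$. Take an optimal block policy that ignores the tests. When it sells at a dropped head, place those units in a queue for their type. At a kept head, first make the policy's own sales, and then use the remaining capacity to serve the queue of that type.

Fix $i\le k$, and let $\tau$ be the head at which the block policy sells its $i$-th unit, if it does. This unit is lost only if $\tau$ is dropped and fewer than $L^2$ later heads of its type are kept. Indeed, if it waited through $L^2$ kept heads, each would have sold $b$ other units, which is impossible since $L^2b\ge k$.

If the unit is lost, some late head of its type at or after $\tau$ is dropped. Either $\tau$ itself is late, or the last $L^2$ heads of that type follow $\tau$ and are not all kept.

Let $I_t$ indicate that $t\ge\tau$ is a head of the same type as $\tau$, and that fewer than $L^2$ heads of this type were kept during $[\tau,t)$. This indicator is determined before the test at time $t$. By a union bound and (8),

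$$
\mathbb P(\text{unit }i\text{ is lost})\le\mathbb E\sum_tI_t\,\theta_t(1-\kappa_t)\le\frac1{L^3}\,\mathbb E\sum_tI_t\,\kappa_t\le\frac{L^2}{L^3}.
$$

The last inequality holds because at most $L^2$ heads with $I_t=1$ are kept. Summing over $i$ proves the claim.

**Step 4: truncation.** By (8), the expected number of kept heads is at most $L^3$ times the expected number of late heads, and hence at most $L^6$. Allow sales only at the first $H=L^7$ kept heads. By Markov's inequality, this matters with probability at most $1/L$, so it costs at most $k/L$.

**The compressed problem.** For $i\le H$, let the $i$-th compressed state consist of the index $i$, the original state at the $i$-th kept head, and the request counts modulo $b$ at that time. If there is no such head, use a dummy state with action set $\{0\}$. Place the penalty $\min\{y,0\}$ at step $H$.

By the strong Markov property, the compressed states form an exogenous Markov chain. This remains true conditionally on the full original history and all past tests. The Bellman equation (1) therefore bounds the reward of policies that use this extra information, including the one built above. We obtain a bulk-request problem of horizon $H$, which satisfies Assumptions 1 and 2 with $U=b$. Its value is at least $\mathrm{OPT}_k-4k/L$.

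We next bound the cost of simulating it. A test continuation from a head has the same expected length as the stretch of the actual path from that head to the $L^2$-th further head of its type, or to the horizon. Each transition of the actual path lies in at most $L^2$ such stretches per type. Thus all tests along a path take at most $L^3\cdot L^2\cdot L\cdot T=L^6T$ simulator calls in expectation. This argument applies from any compressed state, so one compressed transition takes expected time $TL^{O(1)}$.

**The policy.** Apply Corollary 1 to the compressed problem with accuracy $1/(LH)=L^{-8}$. The resulting policy loses at most $b/L\le k/L$. It uses $L^{O(\log L)}$ compressed transitions and operations in expectation.

Run this policy along the observed trajectory, performing the tests online. Cancel sales beyond the $k$-th, at no loss, and carry out the remaining sales as in Step 2, at a loss of at most $k/L$. The true rewards are at least the rounded ones, so the expected reward is at least

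$$
\mathrm{OPT}_k-6k/L\ge\mathrm{OPT}_k-\varepsilon k .
$$

The expected total time is $TL^{O(\log L)}$, as claimed.

To estimate $\mathrm{OPT}_k$, simulate the policy for accuracy $\varepsilon/2$ on $\lceil4/\varepsilon^2\rceil$ independent trajectories and average the total rewards. Each total lies in $[0,k]$, so the average has variance at most $\varepsilon^2k^2/16$. Its mean is within $\varepsilon k/2$ of $\mathrm{OPT}_k$. By Chebyshev's inequality, the average is within $\varepsilon k$ of $\mathrm{OPT}_k$ with probability at least $3/4$. ∎
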